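\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\pf}[1]{\noindent{\bf Proof.} Given in Section \ref{#1} of the supplement.\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\cal F}}
\newcommand{\U}{{\cal U}}
\newcommand{\KD}{\mathit{KD}}
\newcommand{\MMD}{\mathit{MMD}}

\begin{document}

\title{\bf Kernel Divergence Tests Dominate the Maximum Mean Discrepancy, with an Exponential Gain at Fixed Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximum Mean Discrepancy (MMD) compares the means of two samples projected on a witness function. The Kernel Divergence compares the whole projected distributions. We compute the exact Bahadur efficiency of both permutation tests for every universal kernel. The logarithmic Kernel Divergence is never less efficient than the MMD, and it is strictly more efficient at every atomless alternative where any test is. No other choice of concave function has this property. Along the kernel Fisher direction the test is Bahadur optimal at all alternatives, which no quadratic kernel statistic can be. We then fix the level and a Gaussian kernel in dimension $d\ge2$, and consider densities that differ at scale $1/M$. The MMD can need exponentially many samples in $M$, and no fixed kernel brings this down to order $M^d$. The Kernel Divergence, computed on polylogarithmically many blocks, needs only $M^{d-1/2}$ up to logarithms. This gain comes from the sampling noise in the witness and disappears when the population witness is used.
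\end{abstract}

\noindent{\it Keywords:} kernel divergence, maximum mean discrepancy, witness function, permutation test, Bahadur efficiency, Bayes error, kernel Fisher discriminant, sample complexity

\section{Introduction}

The MMD \cite{Gretton} is the standard kernel statistic for two-sample testing. Masnadi-Shirazi \cite{MS} observed that it is the squared distance between the means of the two samples after projection on one direction of the feature space, the witness. He proposed to compare the projected distributions instead, through a Kernel Divergence built from a concave function $C$. His experiments suggest that this improves the test, and that discriminant directions improve it further. His theory shows that the divergence vanishes only when the distributions agree, but says nothing about power.

It is not obvious that there should be an improvement. The projection loses information. It is also fitted to the same labels that are then tested, so the statistic is inflated under the null hypothesis too.

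Applying a univariate test to a learned score goes back at least to \cite{Friedman,Wei}. The witness test of \cite{Kubler} compares projected means on held-out data, and \cite{Ribero} builds kernel tests from variational estimates of $f$-divergences. At a fixed level the MMD already has the best type-II error exponent \cite{Zhu}, so that criterion cannot reveal an advantage over it. Optimal rates of decay of the $p$-value have been obtained by other means, such as refining partitions \cite{Tusnady} and sequential prediction \cite{LC}. Against shrinking alternatives a fixed-kernel MMD is known to be suboptimal \cite{BLY}. The known remedies change the bandwidth \cite{LY,Schrab} or the spectrum \cite{HBM,HSL} of the kernel. To our knowledge, no earlier result determines what is gained by keeping the kernel and the witness and looking beyond the mean.

We answer this question in two regimes. For a fixed alternative and a small level, the logarithmic Kernel Divergence strictly improves on the MMD unless the MMD is already optimal among all tests. The ratio of the required sample sizes is unbounded. The choice of $C$, regarded in \cite{MS} as unimportant for testing, is decisive: every other $C$ sometimes loses to the MMD. With the Fisher direction the test is optimal at every alternative. Neither a change of bandwidth nor a change of spectrum can give a quadratic statistic this property.

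For a fixed level and increasingly fine alternatives, we prove a reverse data processing inequality for the empirical witness. Even when the MMD is exponentially small, the witness has at least an inverse logarithmic chance of retaining a polynomial fraction of the divergence. This reduces the sample complexity from exponential to polynomial with no change to the kernel.

Section 2 collects the background and Section 3 defines the empirical divergence. Section 4 compares it with the MMD and Section 5 treats the Fisher direction. Section 6 concerns differences finer than the bandwidth. All proofs are in the supplement.

\section{Background Material Review}

\subsection{Kernel Embeddings and the Kernel Divergence}

Let $\cal X$ be a compact metric space and $k$ a continuous universal kernel with $k(x,x)\le1$. Let $\cal H$ be its reproducing kernel Hilbert space, $\F$ the unit ball, and $\Phi(x)=k(x,\cdot)$. Universality means that $\cal H$ is dense in the continuous functions. Equivalently, $\nu\mapsto\int\Phi\,d\nu$ is injective on signed measures. We write $\|\cdot\|$ for the norm of $\cal H$.

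Given distributions $P$ and $Q$, let $Y$ be a fair sign. Draw $X$ from $P$ if $Y=1$ and from $Q$ otherwise. Then $X$ has the mixture law $R=(P+Q)/2$. Put $h(X)=\E[Y|X]$ and
\[
\U=\{u:{\cal X}\to[-1,1]\mbox{ measurable},\ \E u(X)=0\},\qquad g_u=\E[u(X)\Phi(X)].
\]
The pairs with mixture $R$ are exactly $((1+u)R,(1-u)R)$ for $u\in\U$. As in \cite{MS}, the MMD is the squared distance between the mean embeddings, so $\MMD(P,Q)=4\|g_h\|^2$. The population witness is $g_h/\|g_h\|$.

Let $C$ be continuous and strictly concave on $[0,1]$, with $C(\eta)=C(1-\eta)$, $C(0)=0$ and $C(\frac12)=\frac12$. Put $\phi_C(u)=\frac12-C(\frac{1+u}2)$. The Kernel Divergence of \cite{MS} along $w\in\F$ is
\[
\KD_{C,w}(P,Q)=\E\,\phi_C\big(\E[Y|w(X)]\big).
\]
We omit $w$ when it is the population witness. The choice $C_{LS}(\eta)=2\eta(1-\eta)$ gives $\phi_C(u)=u^2/2$. The normalized binary entropy $C_{Log}$ gives $\phi_C=\iota/(2\log2)$, where
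\[
\iota(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big].
\]
We write $I(u)=\E\,\iota(u(X))$. Thus $I(h)$ is the Jensen--Shannon divergence of $P$ and $Q$.

We use three standard properties of $\E\phi_C(\E[Y|Z])$ for a real variable $Z$.
\begin{itemize}
\item[(D1)] It does not increase when $Z$ is replaced by a function of $Z$ and independent noise.
\item[(D2)] It is lower semicontinuous under weak convergence of the law of $(Y,Z)$.
\item[(D3)] It is uniformly continuous in that law with respect to total variation.
\end{itemize}
For the first two see \cite{LV}. For the third, approximate $\phi_C$ uniformly by a Lipschitz function $\phi$, and note that $a\phi(s/a)$ is Lipschitz on $\{|s|\le a\}$.

\subsection{Permutation Tests and Bahadur Efficiency}

We observe $n/2$ independent points from each of $P$ and $Q$. They are pooled in random order as $x_1,\dots,x_n$, with labels $y_i=\pm1$. Let $\Pi$ be the uniform law on balanced labelings, that is, those with sum zero. The permutation $p$-value $p_n$ of a statistic is the $\Pi$-probability that it is at least its observed value. The MMD test uses the statistic $\|\hat g\|$, where
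\[
\hat g=\frac1n\sum_iy_i\Phi(x_i),\qquad \hat w=\hat g/\|\hat g\|.
\]
We call $\hat w$ the empirical witness, and set it to zero if $\hat g=0$.

A test has \emph{exponent} $e$ at $(P,Q)$ if $-n^{-1}\log p_n\to e$ in probability. Its Bahadur slope is $2e$. To reach a given power at level $\alpha\to0$ it needs about $e^{-1}\log(1/\alpha)$ samples \cite{Bahadur}. Every valid $p$-value satisfies the Bahadur--Raghavachari bound
\begin{equation}\label{eq:BR}
-n^{-1}\log p_n\le I(h)+o_P(1),
\end{equation}
because the likelihood ratio against the null pair $(R,R)$ is $\exp(nI(h)+o_P(n))$. A test with exponent $I(h)$ is \emph{Bahadur optimal} at $(P,Q)$.

We need the large deviation principle for sampling without replacement \cite[Theorem 7.2.1]{DZ}, in the following form. Suppose $n^{-1}\sum\delta_{x_i}\to R$ weakly. Then under $\Pi$ the signed measure $\nu_y=n^{-1}\sum y_i\delta_{x_i}$ satisfies the large deviation principle with speed $n$ in the weak topology. The rate function equals $I(u)$ at $uR$ for $u\in\U$, is infinite elsewhere, and has compact level sets.

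\section{Computing the Kernel Divergence from Samples}

The empirical divergence of \cite{MS} allows any one-dimensional probability model. We use a histogram with randomized rounding, which prevents points from accumulating at bin edges.

\begin{definition}
Attach to each $x_i$ an independent uniform variable $U_i\in[0,1)$. For $w\in\F$ and an integer $m\ge1$, assign $x_i$ to the bin $b_i=\lfloor mw(x_i)+U_i\rfloor\in\{-m,\dots,m\}$. Let $N_b$ be the number of points in bin $b$ and $S_b$ the sum of their labels. The empirical Kernel Divergence is
\[
\widehat\KD_{C,w}=\sum_{b:N_b>0}\frac{N_b}n\,\phi_C\Big(\frac{S_b}{N_b}\Big).
\]
The Kernel Divergence test is the permutation test based on $\widehat\KD_{C,\hat w}$. The witness is recomputed for each labeling and the $U_i$ stay fixed.
\end{definition}

Given the points, two directions $w,w'$ put $x_i$ in different bins with probability at most $m|w(x_i)-w'(x_i)|$. With $\Lambda(z)=(1-|z|)_+$, the population versions of $N_b/n$, $S_b/n$ and the divergence are
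\[
a_b=\E\Lambda(mw(X)-b),\quad s_b=\E[Y\Lambda(mw(X)-b)],\quad \KD^m_{C,w}=\sum_ba_b\phi_C(s_b/a_b).
\]
Put $\hat I_w=\sum_b(N_b/n)\iota(S_b/N_b)$, which is $2\log2$ times $\widehat\KD_{C_{Log},w}$. The next lemma shows that fitting the direction to the labels costs nothing on the exponential scale.

\begin{lemma}\label{lem:null}
Let $m=o(\sqrt n)$ and $\delta>0$. With probability tending to one over the $U_i$, uniformly in the points $x_i$,
\[
\Pi\Big(\sup_{w\in\F}\hat I_w\ge t\Big)\le e^{-n(t-\delta)}\quad\mbox{for all }t.
\]
\end{lemma}
\pf{app:null}

\section{The Comparison with the Maximum Mean Discrepancy}

In this section $P\ne Q$, the mixture $R$ has no atoms, $m\to\infty$ and $m=o(\sqrt n)$. For $0\le t\le\frac12$ define
\[
J_C(t)=\min\{\E\iota(V):\ V\mbox{ a random variable in }[-1,1],\ \E\phi_C(V)\ge t\}.
\]
This function is nondecreasing, convex and lower semicontinuous, and hence continuous.

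\begin{Thm}\label{thm:exact}
The MMD test and the Kernel Divergence test have the exponents
\[
e_{\MMD}=\min\{I(u):u\in\U,\ \|g_u\|\ge\|g_h\|\},\qquad e_C=J_C\big(\KD_C(P,Q)\big).
\]
In particular, the exponent $e_{Log}$ for $C_{Log}$ is the Jensen--Shannon divergence of the two projected distributions.
\end{Thm}
\pf{app:exact}

The MMD thus receives credit only for the least informative alternative that has the same MMD as the true one. The logarithmic divergence receives credit for all the information along the witness. This leads to our first main result.

\begin{Thm}\label{thm:dom}
For every continuous universal kernel the following hold.
\begin{enumerate}
\item At each alternative, either $e_{Log}>e_{\MMD}$ or both tests are Bahadur optimal.
\item The ratio $e_{Log}/e_{\MMD}$ is unbounded over the alternatives with any given mixture $R$.
\item If $C\ne C_{Log}$ and $R$ has connected support, then $e_C<e_{\MMD}$ at some alternative with mixture $R$.
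\end{enumerate}
\end{Thm}
\pf{app:dom}

Part 3 applies to the Bhattacharyya function $\sqrt{\eta(1-\eta)}$ and to all the polynomial functions that \cite{MS} designed as tight bounds on the Bayes error.

\section{The Fisher Direction and Optimal Tests}

The witness may discard information, so $e_{Log}$ can be smaller than $I(h)$. The kernel Fisher direction removes this loss. Let $(\hat a,\hat v)\in\mathbb R\times\cal H$ minimize
\[
\frac1n\sum_i(y_i-a-v(x_i))^2+\lambda\|v\|^2 .
\]
Then $\hat v/\|\hat v\|$ is the regularized kernel Fisher direction.

For comparison, call a test \emph{quadratic} if it is the permutation test of a statistic $y^\top Ay$, where the matrix $A$ is any function of $n$ and the unlabeled points. This covers the MMD with any kernel or bandwidth chosen without the labels. It also covers the Fisher ratio and every spectral regularization based on the pooled covariance. It does not cover tests that use the labels to select among kernels.

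\begin{Thm}\label{thm:opt}
\begin{enumerate}
\item Let $\lambda\to0$, $\lambda m^2\to\infty$ and $m=o(\sqrt n)$. The permutation test based on $\widehat\KD_{C_{Log},\hat v/\|\hat v\|}$ is Bahadur optimal at every pair $P\ne Q$.
\item For every atomless $R$ there are two alternatives with mixture $R$ such that no quadratic test is Bahadur optimal at both.
\end{enumerate}
\end{Thm}
\pf{app:opt}

The choice $\lambda=n^{-1/2}$, $m=\lceil n^{1/3}\rceil$ therefore works for every space, kernel and alternative. It needs no smoothness assumption and no sample splitting.

\section{Testing Below the Bandwidth of the Kernel}

We now fix the level $\alpha\in(0,1)$. Let ${\cal X}=[0,1]^d$ with $d\ge2$, and let $k$ be the Gaussian kernel with a fixed bandwidth. Fix also $K_0\ge5$. The constants $\kappa,\kappa_0,m_0$ and those hidden in $\lesssim$ depend only on $d$, $K_0$ and the bandwidth. The value of $\kappa>0$ may change between occurrences.

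\begin{definition}
For $M\ge1$ and $0<\varepsilon\le1$, let ${\cal A}(M,\varepsilon)$ be the set of pairs of densities $p,q$ with values in $[1/K_0,K_0]$ such that $f=(p-q)/2$ satisfies
\[
\|f\|_1\ge\varepsilon,\qquad \|f\|_\infty\le K_0\varepsilon,\qquad |f(x)-f(x')|\le M\varepsilon|x-x'|.
\]
\end{definition}

The first condition says that the Bayes error is at most $(1-\varepsilon)/2$. The second prevents the difference from concentrating on a vanishing volume. For fixed $\varepsilon$ and fixed density bounds it holds automatically once $K_0$ is large. The third says that the difference is resolved at scale $1/M$.

Put $D_m(w)=\sum_bs_b^2/\max_ba_b$, so that $2\KD^m_{C_{LS},w}=\sum_bs_b^2/a_b\ge D_m(w)$.

\begin{Thm}\label{thm:noise}
Let $(P,Q)\in{\cal A}(M,\varepsilon)$, $m\ge m_0$ and $m\ge M\log^2m$. Let $\hat w$ be the witness of a balanced sample of size $L\ge\log^2m$, and suppose that $L\cdot\MMD(P,Q)\le\kappa_0$. Then, with probability at least $\kappa/\log m$,
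\[
2\KD^m_{C_{LS},\hat w}(P,Q)\ \ge\ D_m(\hat w)\ \ge\ \kappa\,\frac{\varepsilon^2M^{1-d}}{\log^2m}.
\]
\end{Thm}
\pf{app:noise}

The assumption on the MMD says that the witness is mostly noise. Its level sets are then randomly curved, and an oscillating difference does not cancel where a level set runs along its crests. The proof makes this precise through Fourier moments, a method from the theory of local times \cite{Berman}.

To amplify the success probability we combine several divergences by a coordinatewise threshold rule, in the manner of \cite[Section 7]{M​S}.

\begin{definition}
Put $\ell=\log n$ and $B=\lceil\ell^{d+3}\rceil$. Form $B$ disjoint balanced blocks of size $L=2\lfloor n/(2B)\rfloor$, and count the whole sample as one further block. For each block and each power of two $1\le m\le n$, project the block on its own witness and compute
\[
\Psi=\sum_{b:N_b>0}\big(S_b^2/N_b-1\big).
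\]
This is the rescaled empirical $C_{LS}$ divergence, less the number of occupied bins. Compute its permutation $p$-value within the block. The \emph{block test} rejects if some $p$-value is at most $\alpha$ divided by the number of $p$-values.
\end{definition}

\begin{Thm}\label{thm:rate}
The block test has level $\alpha$. As $n\to\infty$ its power tends to one, uniformly over all $M$, $\varepsilon$ and $(P,Q)\in{\cal A}(M,\varepsilon)$ such that
\[
n\varepsilon^2\ge M^{d-1/2}(\log n)^{2d+9}.
\]
\end{Thm}
\pf{app:rate}

The test does not use $M$ or $\varepsilon$. Our last theorem shows that the projected means cannot match it, and that Theorem \ref{thm:noise} has the right power of $M$.

\begin{Thm}\label{thm:lower}
Let $M=M_n\to\infty$ and $\varepsilon=\varepsilon_n\le1/10$. Each of the following holds for a suitable sequence of pairs in ${\cal A}(M,\varepsilon)$.
\begin{enumerate}
\item For the Gaussian kernel, $\MMD(P,Q)\le e^{-\kappa M}$, and the power of the MMD test tends to $\alpha$ if $\log n=o(M)$. Moreover, the population witness $w$ satisfies $\KD^m_{C_{LS},w}\le me^{-\kappa M}$ for all $m$.
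\item For any given fixed continuous universal kernel, the power of the MMD test tends to $\alpha$ if $n\varepsilon^2=O(M^d)$.
\item For the Gaussian kernel and any given $m=m_n\ge M$,
$\ \sup_{w\in\F}\KD^m_{C_{LS},w}\lesssim\varepsilon^2mM^{-d}$.
\end{enumerate}
\end{Thm}
\pf{app:lower}

By part 1, replacing the empirical witness with its population value can destroy the gain. By part 3, with about $M$ bins no direction does better in the worst case than a successful draw of the noise, up to logarithms. This includes the Fisher and SVM directions, and even a direction chosen with knowledge of $P$ and $Q$. The exponent $d-\frac12$ also agrees with the sample size $M^d/(\varepsilon^2\sqrt m)$ found in \cite{ACT} for testing on $M^d$ symbols after random compression to $m$ symbols.

\section{Conclusion}

The projected distributions give provably better tests than their means. For fixed alternatives the improvement over the MMD is strict whenever improvement is possible, provided that $C$ is logarithmic. For fine alternatives it is exponential with the same Gaussian kernel, and polynomial relative to every fixed kernel.

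The results have limits. They concern equal sample sizes and a histogram model, whereas the testing experiments of \cite{MS} used a Gaussian model. Theorem \ref{thm:rate} uses several witnesses and excludes strongly localized differences. Its rate is not minimax among all tests, since a tuned bandwidth gives sample sizes of order $M^{d/2}/\varepsilon^2$ in the corresponding smoothness classes \cite{LY,Schrab}. It shows how much can be recovered while the kernel and the projection rule of the MMD stay unchanged.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\noindent The inequalities of Hoeffding, Bernstein, Chernoff and Sudakov are used in their standard forms; see \cite{Vershynin}.

\section{Proof of Lemma \ref{lem:null}}\label{app:null}

Fix a small $\gamma>0$. The set $\{(w(x_i))_{i\le n}:w\in\F\}$ has Gaussian width at most $\sqrt n$. By Sudakov's inequality there is a set ${\cal N}\subset\F$ with $\log|{\cal N}|=O(m^2/\gamma^4)=o(n)$ such that each $w\in\F$ has a $w_0\in\cal N$ with
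\[
\frac1n\sum_i(w(x_i)-w_0(x_i))^2\le\gamma^4/m^2 .
\]
At most $\gamma^2n$ indices then satisfy $m|w(x_i)-w_0(x_i)|>\gamma$.

For fixed $w_0$, the number of $i$ for which $mw_0(x_i)+U_i$ is within $\gamma$ of an integer is binomial with parameters $n$ and $2\gamma$. It is at most $3\gamma n$ for all $w_0\in\cal N$, with probability at least $1-|{\cal N}|e^{-2\gamma^2n}\to1$. On this event $w$ and $w_0$ assign different bins to at most $4\gamma n$ points. By (D3), a small enough $\gamma$ gives $\hat I_w\le\hat I_{w_0}+\delta/2$ for every labeling.

For fixed bins there are at most $(n+1)^{2m+1}$ vectors $(S_b)$. By the entropy bound for binomial coefficients, each arises from at most $2^n\exp(-n\hat I_{w_0})$ labelings. There are at least $2^n/(n+1)$ balanced labelings. The probability in the lemma is therefore at most
\[
|{\cal N}|(n+1)^{2m+2}e^{-n(t-\delta/2)},
\]
and the prefactor is $e^{o(n)}$.

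\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Almost surely $n^{-1}\sum\delta_{x_i}\to R$, so the large deviation principle applies. Since $\F$ is equicontinuous, $\nu\mapsto\int\Phi\,d\nu$ is weak-to-norm continuous on bounded sets. Also $\E\|\hat g-g_h\|^2\le1/n$.

\subsection*{The exponent of the MMD}

Let $t=\|g_h\|$. Apply the large deviation upper bound to $\{\|\hat g\|\ge t-\gamma\}$ and let $\gamma\downarrow0$. Compactness of the level sets gives $-n^{-1}\log p_n\ge e_{\MMD}-o_P(1)$. It also shows that the minimum defining $e_{\MMD}$ is attained at some $u$.

If $I(u)=\log2$, the reverse inequality follows from $p_n\ge2^{-n}$. Otherwise $|u|$ is bounded away from one on a set of positive measure. As $R$ is atomless, this set supports a nonzero bounded function $v$ of mean zero. Since $g_v\ne0$, for each small $s>0$ one of the functions $u\pm sv\in\U$ has an embedding of norm greater than $t$. Moreover $I(u\pm sv)\to I(u)$ as $s\to0$. The large deviation lower bound for the open sets $\{\|\hat g\|>t'\}$, $t'>t$, gives the reverse inequality.

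\subsection*{Posteriors determined by their own witness}

We claim that for each symmetric random variable $V\in[-1,1]$ that is not almost surely zero, there is a $u\in\U$ with the law of $V$ that is a function of $g_u(X)$. The argument adapts the rearrangement method of \cite{Burton}.

Let $\cal V$ be the set of functions on $({\cal X},R)$ with the law of $V$. The set $\{g_u:u\in{\cal V}\}$ is relatively compact in $\cal H$. Let $g\ne0$ be a point of largest norm in its closure.

Construct $u\in\cal V$ by arranging the values of $V$ in increasing order of $g(X)$. On each level set of $g$ of positive measure, break ties using a function $\xi$ that is uniform on $[0,1]$ on that set. By the Hardy--Littlewood rearrangement inequality, $u$ maximizes $\E[u(X)g(X)]=\langle g_u,g\rangle$ over $\cal V$. Hence $\langle g_u,g\rangle\ge\|g\|^2$. Since $\|g_u\|\le\|g\|$, this forces $g_u=g$.

Breaking ties with $1-\xi$ gives another function with embedding $g$, which equals $u$ almost everywhere by universality. On each level set one of the two is nondecreasing in $\xi$ and the other is nonincreasing. They are therefore constant there, and the claim follows.

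\subsection*{The exponent of the Kernel Divergence}

Let $w$ be the population witness and $t=\KD_C(P,Q)$. Replacing $\hat w$ by $w$ changes the bins of a fraction $O_P(m/\sqrt n)$ of the points. For $w$, the table $(N_b,S_b)/n$ is within $O_P(\sqrt{m/n})$ of $(a_b,s_b)$ in $\ell^1$. Finally, $\KD^m_{C,w}\to t$ by (D1) and (D2). By (D3), the observed statistic converges to $t$ in probability.

For every labeling, $\hat I_{\hat w}\ge J_C(\widehat\KD_{C,\hat w})$ by the definition of $J_C$. Lemma \ref{lem:null} and the continuity of $J_C$ give $-n^{-1}\log p_n\ge J_C(t)-o_P(1)$.

If $t=\frac12$, then $J_C(t)=\log2$ and $p_n\ge2^{-n}$ finishes the proof. Otherwise fix $\gamma>0$. Choose $t'$ and a symmetric $V$ with $\E\phi_C(V)>t'>t$ and $\E\iota(V)\le J_C(t)+\gamma$, and take $u$ from the claim.

Along any sequence of labelings with $\nu_y\to uR$, the witness converges uniformly to $w_u=g_u/\|g_u\|$. The empirical law of $(y_i,b_i/m)$ then converges to the law of $(Y',w_u(X))$, where $\E[Y'|X]=u(X)$. Since $u$ is a function of $w_u$, (D2) shows that the lower limit of the statistic is at least $\E\phi_C(V)$. Thus there is a neighborhood of $uR$ on which the statistic exceeds $t'$ for all large $n$. The large deviation lower bound gives $-n^{-1}\log p_n\le I(u)+o_P(1)$, and $I(u)\le J_C(t)+\gamma$.

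For $C_{Log}$ we have $J_C(t)=2t\log2$, which gives the last assertion.

\section{Proof of Theorem \ref{thm:dom}}\label{app:dom}

\paragraph{Part 1.} Let $w$ be the population witness and $v=\E[Y|w(X)]\in\U$. Then $e_{Log}=I(v)$ and
\[
\langle g_v,w\rangle=\E[v(X)w(X)]=\E[Yw(X)]=\|g_h\|.
\]
So $g_h$ is the orthogonal projection of $g_v$ on $w$, and $e_{\MMD}\le I(v)$.

If $v\ne h$, universality gives $g_v\ne g_h$, and hence $\|g_v\|>\|g_h\|$. Some $sv$ with $0<s<1$ is then feasible for $e_{\MMD}$, so $e_{\MMD}\le I(sv)<I(v)$. Equal exponents therefore force $v=h$, in which case both equal $I(h)$.

\paragraph{Part 2.} The operator $u\mapsto g_u-\E g_u(X)$ on the mean-zero functions in $L^2(R)$ is compact, positive and injective. It has bounded orthonormal eigenfunctions $\psi_j$ with positive eigenvalues $\lambda_j\to0$, and $\|g_{\psi_j}\|^2=\lambda_j$.

Take $h=\delta\psi_j$ with $\delta$ small. This is an affine function of its witness, so $e_{Log}=I(\delta\psi_j)$. On the other hand $e_{\MMD}\le I(\delta\sqrt{\lambda_j/\lambda_1}\,\psi_1)$. Since $\iota(u)\sim u^2/2$, the lower limit of the ratio as $\delta\to0$ is at least $\lambda_1/\lambda_j$.

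\paragraph{Part 3.} For $\beta>0$, let $h_\beta$ maximize $\beta\|g_u\|^2/2-I(u)$ over $\U$. A maximizer exists by compactness. Put $g=g_{h_\beta}$. We have $\|g_u\|^2/2\ge\langle g_u,g\rangle-\|g\|^2/2$, with equality at $h_\beta$. Therefore $h_\beta$ also maximizes $\E[\beta u(X)g(X)]-I(u)$ over $\U$. Choose $a$ with $\E\tanh(a+\beta g(X))=0$. Pointwise maximization of $u(a+\beta g)-\iota(u)$ gives
\[
h_\beta=\tanh(a+\beta g).
\]
Let $r_\beta<1$ be the maximum of $|h_\beta|$ on the support of $R$. Since $I$ is bounded, $\|g_{h_\beta}\|\to\max_{\U}\|g_u\|>0$ as $\beta\to\infty$. Since $h_\beta/r_\beta\in\U$, it follows that $r_\beta\to1$. By connectedness, $|h_\beta|$ takes every value in $[0,r_\beta]$ on the support.

Consider the alternative $h_\beta$ for large $\beta$. Its maximizing property gives $e_{\MMD}=I(h_\beta)$. It is a function of its witness, so $e_C=J_C(t)$ with $t=\E\phi_C(h_\beta(X))\in(0,\frac12)$. If $\theta$ is a subgradient of $J_C$ at $t$, then
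\[
\iota(z)\ge J_C(\phi_C(z))\ge J_C(t)+\theta(\phi_C(z)-t)\qquad(|z|\le1).
\]
Suppose $e_C\ge e_{\MMD}$. Substituting $z=h_\beta(X)$ and taking expectations forces equality almost surely. By continuity and evenness, equality holds on $[0,r_\beta]$. The case $z=0$ gives $J_C(t)=\theta t$, so $\iota=\theta\phi_C$ on $[0,r_\beta]$. If this happens for arbitrarily large $\beta$, then $\phi_C$ is proportional to $\iota$, and the normalization gives $C=C_{Log}$.

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

\paragraph{Part 1.} Comparison with $(a,v)=(0,0)$ gives $\|\hat v\|\le\lambda^{-1/2}$. Also $\hat a=-n^{-1}\sum\hat v(x_i)$, so $|\hat a|\le\lambda^{-1/2}$. Let $\xi_i=y_i-h(x_i)$. The averages $n^{-1}\sum\xi_i$ and $n^{-1}\sum\xi_i\Phi(x_i)$ have mean zero and size $O_P(n^{-1/2})$.

Write $\|\cdot\|_n$ for the empirical $L^2$ norm. Comparison with $(0,v_0)$, for a fixed $v_0\in\cal H$, gives
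\[
\|\hat a+\hat v-h\|_n^2\le\|v_0-h\|_n^2+\lambda\|v_0\|^2+\frac2n\sum_i\xi_i(\hat a+\hat v-v_0)(x_i).
\]
The last term is $O_P((n\lambda)^{-1/2})=o_P(1)$. As $\cal H$ is dense in $L^2(R)$, the left side tends to zero in probability.

The number $z_i=\hat a+\|\hat v\|b_i/m$ is a function of the bin. It differs from $\hat a+\hat v(x_i)$ by at most $\lambda^{-1/2}/m\to0$. So the empirical law of $(y_i,z_i)$ converges in probability to that of $(Y,h(X))$. By (D1) and (D2), $\hat I_{\hat v/\|\hat v\|}\ge I(h)-o_P(1)$. Lemma \ref{lem:null} and (\ref{eq:BR}) complete the proof.

\paragraph{Part 2.} Divide $\cal X$ into four cells of mass $\frac14$. Define four alternatives, constant on the cells, by
\[
h_1=(\tfrac12,-\tfrac12,0,0),\quad h_2=(0,0,\tfrac12,-\tfrac12),\quad h_3=\frac{3h_1+4h_2}5,\quad h_4=\frac{4h_1-3h_2}5 .
\]
Since $\iota(z)/z^2$ is strictly increasing on $(0,1)$, we have $I(h_1)=I(h_2)>I(h_3)=I(h_4)$.

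We couple labelings for these alternatives on one pooled sample. Let $N,S\in\mathbb Z^4$ be the counts and label sums of the cells. Under $h_j$, the vectors $(N\pm S)/2$ are independent multinomials. By Stirling's formula, every feasible $(N,S)$ whose coordinates are within $2\sqrt n$ of their means has probability at least a constant times $n^{-3}$. The law of the labeled sample given $(N,S)$ does not depend on $j$.

Draw $N,S^1,S^2$ independently and uniformly under the following constraints. The entries of $N$ are even, sum to $n$, and lie within $\sqrt n$ of $n/4$. The entries of $S^j$ are multiples of ten, sum to zero, and lie within $\sqrt n$ of those of $nh_j/4$. Put
\[
S^3=(3S^1+4S^2)/5,\qquad S^4=(4S^1-3S^2)/5.
\]
Each $(N,S^j)$ is feasible, is within $2\sqrt n$ of its mean under $h_j$, and takes each value with probability $O(n^{-3})$. Draw a pooled sample from $R$ conditioned on the counts $N$. Then draw independent labelings $y^j$, uniform subject to the cell sums $S^j$. The law of the $j$th labeled sample is at most a constant times its law under $h_j$.

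Suppose a quadratic test is optimal at $h_1$ and $h_2$. Apply (\ref{eq:BR}) at $h_3$ and $h_4$. With probability tending to one, $y^1$ and $y^2$ have smaller $p$-values than $y^3$ and $y^4$. All four use the same matrix $A$, so
\[
Z=(y^1)^\top Ay^1+(y^2)^\top Ay^2-(y^3)^\top Ay^3-(y^4)^\top Ay^4
\]
is positive with probability tending to one.

Now condition on the pooled sample and the four vectors of sums. For distinct points in cells $c$ and $c'$, the mean of the product of their labels is
\[
\frac{S_cS_{c'}}{N_cN_{c'}}\quad(c\ne c'),\qquad \frac{S_c^2-N_c}{N_c(N_c-1)}\quad(c=c').
\]
Since $S^1_cS^1_{c'}+S^2_cS^2_{c'}=S^3_cS^3_{c'}+S^4_cS^4_{c'}$, the conditional mean of $Z$ is zero.

We use hypercontractivity on the slice \cite{LeeYau,FKMW}: for a uniform sign vector with a fixed proportion of plus signs in $[\frac15,\frac45]$, the $L^4$ norm of a polynomial of degree at most two is bounded by an absolute constant times its $L^2$ norm. By Minkowski's inequality the same holds on our product of sixteen slices. A centered variable with bounded ratio of these norms is nonpositive with probability bounded away from zero. This is a contradiction.

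\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

Let $W=\sqrt L\,\hat g$ and $\rho=\|W\|$. Define
\[
F(t)=\int f(x)e^{itW(x)}dx,\qquad F_0(t)=\int e^{itW(x)}dR(x).
\]
Because $L\ge\log^2m$, the quantity $e^{-\kappa L}$ decays faster than any power of $m$. We use Esseen's inequality \cite{Petrov}: for any real random variable $\xi$ and $\Delta>0$,
\[
\sup_z\Pr(|\xi-z|\le\Delta)\lesssim\Delta\int_{|t|\le1/\Delta}|\E e^{it\xi}|\,dt .
\]

\subsection*{A four-point estimate}

For $z_1,\dots,z_4$ in the cube put $a=z_2-z_1$, $b=z_4-z_1$, $e=z_1-z_2+z_3-z_4$ and $r=|e|+|a||b|$. We claim that
\begin{equation}\label{eq:cf}
\Big|\E\exp\big(it[W(z_1)-W(z_2)+W(z_3)-W(z_4)]\big)\Big|\le\exp\big(-\kappa\min(t^2r^2,L)\big).
\end{equation}
Taking $z_3=z_4=z_1$ gives the same bound for $W(z_1)-W(z_2)$, with $r=|z_1-z_2|$.

Assume $r>0$ and let $\sigma=(\delta_{z_1}-\delta_{z_2}+\delta_{z_3}-\delta_{z_4})/r$. By Taylor's formula, $\sigma$ is uniformly bounded as a functional on $C^2([-1,2]^d)$. Its first moment is $e/r$. Its second moment about $z_1$ is $(ab^\top+ba^\top+O(|e|))/r$, and the Frobenius norm of $ab^\top+ba^\top$ is at least $|a||b|$. So the moments of order at most two cannot all be small. Every weak-$*$ limit of such $\sigma$ is therefore a nonzero distribution with compact support.

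The Gaussian convolution of such a distribution is real analytic, is not identically zero, and vanishes at infinity. Hence it is not constant on the cube. By compactness, the functions $G(x)=\int k(z,x)\,d\sigma(z)$ satisfy $\sup_{\cal X}|\nabla G|\ge\kappa$ uniformly. Their $C^2$ norms are uniformly bounded. So there is a subcube of fixed size on which one partial derivative of $G$ is bounded above and away from zero in absolute value.

Condition on the other coordinates and use $p\ge1/K_0$. The law of $G(X)$ under $P$ then dominates a fixed multiple of a mixture of uniform laws on intervals of a fixed length. Consequently
\[
|\E_Pe^{i\tau G(X)}|\le\exp(-\kappa\min(\tau^2,1)).
\]
The bracket in (\ref{eq:cf}) equals $rL^{-1/2}\sum_iy_iG(x_i)$. Take $\tau=tr/\sqrt L$ and multiply over the $L/2$ independent points from $P$. This proves (\ref{eq:cf}).

\subsection*{Second and fourth moments}

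Expanding the squares and using (\ref{eq:cf}) gives
\begin{equation}\label{eq:two}
\varepsilon^{-2}\E|F(t)|^2+\E|F_0(t)|^2\lesssim(1+|t|)^{-d}+e^{-\kappa L}.
\end{equation}
For the fourth moment use the variables $(z_1,a,b,e)$. The integral over $e$ contributes $O(t^{-d})$. The integral over $a$ and $b$ contributes at most a constant times $\int_{|a|\le\sqrt d}\min(1,(t|a|)^{-d})\,da$. Thus
\begin{equation}\label{eq:four}
\E|F(t)|^4\lesssim\varepsilon^4\big(t^{-2d}\log t+e^{-\kappa L}\big)\qquad(t\ge2).
\end{equation}

We also need a lower bound. Extend $f$ by zero. Then
\[
t^d\,\E|F(t)|^2=\iint f(x)f(x+u/t)\;\E\cos\big(t[W(x+u/t)-W(x)]\big)\,du\,dx .
\]
Fix $r_0\ge1$. By (\ref{eq:cf}), the region $|u|>r_0$ contributes $O(\varepsilon^2(e^{-\kappa r_0^2}+t^de^{-\kappa L}))$.

For $|u|\le r_0$, the argument of the cosine is a sum of $L$ independent terms, each of size $O(|u|/\sqrt L)$. Its variance is $O(|u|^2)$. Its mean is $O(|u|\sqrt{\kappa_0})$, because $\Phi$ is Lipschitz and $\|\E W\|^2\le\kappa_0$. By Taylor expansion of the characteristic functions, the expected cosine is $\exp(-\mbox{variance}/2)+O_{r_0}(L^{-1/2}+\sqrt{\kappa_0})$. Outside a boundary layer of volume $O(r_0/t)$, we have $|f(x+u/t)-f(x)|\le\varepsilon Mr_0/t$. Therefore
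\[
t^d\,\E|F(t)|^2\ge\kappa\|f\|_2^2-O\big(\varepsilon^2(e^{-\kappa r_0^2}+t^de^{-\kappa L})\big)-O_{r_0}\big(\varepsilon^2(M/t+L^{-1/2}+\sqrt{\kappa_0})\big),
\]
with $\kappa$ independent of $r_0$. Note that $\|f\|_2\ge\|f\|_1\ge\varepsilon$. Choose first $r_0$ large, then $K\ge2$ large and $\kappa_0$ small, and finally $m_0$ large. With $T=KM$ we obtain
\begin{equation}\label{eq:low}
\E|F(t)|^2\gtrsim\varepsilon^2t^{-d}\qquad(T\le t\le2T).
\end{equation}

\subsection*{A favorable event}

Let $\zeta=\varepsilon^2T^{1-d}$ and
\[
Z=\int_T^{2T}|F|^2dt,\qquad Z'=\int_{|t|\ge T}\frac{T^2}{t^2}|F|^2dt,\qquad Z''=\int_{|t|\le m^2}|F_0|\,dt .
\]
By (\ref{eq:low}) and (\ref{eq:four}), $\E Z\gtrsim\zeta$ and $\E Z^2\lesssim\zeta^2\log m$. The Paley--Zygmund inequality gives $Z\gtrsim\zeta$ with probability at least $\kappa/\log m$.

By (\ref{eq:two}) and $d\ge2$, we have $\E Z'\lesssim\zeta$ and $\E Z''\lesssim\log m$. Also $\E\rho^2\le1+\kappa_0$. For two fixed points at distance one, $|W(z_1)-W(z_2)|\le2\rho$, so (\ref{eq:cf}) and Esseen's inequality give $\Pr(\rho<1/m)\lesssim1/m$. Apply Markov's inequality with large enough constants. With probability at least $\kappa/\log m$, all of the following hold:
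\[
Z\gtrsim\zeta,\qquad Z'\lesssim\zeta\log m,\qquad Z''\lesssim\log^2m,\qquad 1/m\le\rho\lesssim\sqrt{\log m}.
\]

\subsection*{Passing to the histogram}

Work on this event. The bin width on the scale of $W$ is $\Delta=\rho/m$. It satisfies $\Delta\ge m^{-2}$ and $T\Delta\lesssim(\log m)^{-3/2}$. Esseen's inequality gives
\begin{equation}\label{eq:amax}
\max_ba_b\lesssim\Delta Z''\lesssim\Delta\log^2m .
\end{equation}
Put $t_j=t+2\pi j/\Delta$. Poisson summation for the function $\Lambda$ gives
\[
\sum_bs_be^{itb\Delta}=\sum_{j\in\mathbb Z}\Big(\frac{\sin(t_j\Delta/2)}{t_j\Delta/2}\Big)^2F(t_j).
\]
For $t\in[T,2T]$, the coefficient with $j=0$ is at least $\frac12$. Each other coefficient is at most $(t/t_j)^2\lesssim(T\Delta/|j|)(T/|t_j|)$. The shifted intervals $[T,2T]+2\pi j/\Delta$ are disjoint and lie in $\{|t|\ge T\}$. By Cauchy--Schwarz, the sum over $j\ne0$ has squared $L^2[T,2T]$ norm at most a constant times $(T\Delta)^2Z'\lesssim\zeta/\log^2m$. For large $m_0$, Parseval's identity now gives
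\[
\frac{2\pi}\Delta\sum_bs_b^2\ge\int_T^{2T}\Big|\sum_bs_be^{itb\Delta}\Big|^2dt\gtrsim\zeta .
\]
Combining this with (\ref{eq:amax}) proves the theorem.

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

The level follows from the union bound. The unit ball of the Gaussian kernel on the cube has a $\delta$-net in the supremum norm of logarithmic size $O(\log^{d+1}(1/\delta))$ \cite{Kuhn}. Let ${\cal N}\subset\F$ be such a net for $\delta=n^{-5}$, and put $\vartheta=\ell^{d+2}$. Then $|{\cal N}|e^{-\kappa\vartheta}$ decays faster than any power of $n$.

Given the points and a labeling, the witness and its nearest net point assign identical bins, except with probability $n^{-3}$ over the $U_i$. Their values of $D_m$ differ by $O(m^3n^{-5})=O(n^{-2})$, since $\max_ba_b\ge1/(2m+1)$.

\paragraph{The permutation distribution.} Fix a block, a resolution $m$, and $w\in\cal N$. Under independent fair labels, $\Psi$ is a sum of at most $2m+1$ independent centered variables with bounded sub-exponential norms. Bernstein's inequality gives $\Psi\le\vartheta\sqrt m$ except with probability $e^{-\kappa\vartheta}$. Conditioning on balance multiplies this by at most $n+1$, and we take a union bound over $\cal N$.

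By Markov's inequality, with probability at least $1-1/n$ the net approximation changes the bins for at most a fraction $n^{-2}$ of the labelings. There are only polylogarithmically many blocks and resolutions. Hence, with probability tending to one, the test rejects whenever some observed statistic satisfies
\begin{equation}\label{eq:reject}
\Psi>\vartheta\sqrt m .
\end{equation}

\paragraph{The observed statistic.} Fix $w\in\cal N$, and first take $L$ independent copies of $(X,Y,U)$. Given the bins, the labels are independent, with mean $h_b=s_b/a_b$ in bin $b$. The variables $\xi_b=(S_b-N_bh_b)/\sqrt{N_b}$ are independent, centered and sub-Gaussian, with variance $1-h_b^2$. Bins with one point contribute nothing, so
\[
\Psi=\sum_{N_b\ge2}\Big[(N_b-1)h_b^2+2\sqrt{N_b}\,h_b\xi_b+\big(\xi_b^2-(1-h_b^2)\big)\Big].
\]
Put $\Theta=\sum_{N_b\ge2}N_bh_b^2$. By Hoeffding's and Bernstein's inequalities, except with probability $O(e^{-\kappa\vartheta})$,
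\[
\Psi\ge\Theta/2-\sqrt{\Theta\vartheta}-\vartheta\sqrt m\ge\Theta/4-2\vartheta\sqrt m .
\]
By Chernoff's inequality, except with probability $O(me^{-\kappa\vartheta})$, every bin with $La_b\ge\vartheta$ has $N_b\ge La_b/2\ge2$. The remaining bins have $|s_b|\le\vartheta/L$ and contribute at most $(2m+1)^2\vartheta^2/L^2$ to $D_m(w)$. Thus
\begin{equation}\label{eq:obs}
\Psi\ge LD_m(w)/8-O\big(\vartheta\sqrt m+\vartheta^2m^2/L\big).
\end{equation}
Conditioning on balanced labels gives the law of a block, and multiplies the failure probability by at most $L+1$. Take a union bound and use the net approximation. With probability tending to one, (\ref{eq:obs}) holds in every block of size $L$, with $w$ equal to the witness of that block.

\paragraph{The case $L\cdot\MMD\le\kappa_0$.} The hypothesis implies $M\le n^{2/3}$. Choose a power of two $m\in[M\ell^2,2M\ell^2]$. For large $n$ we have $m\le n$, and Theorem \ref{thm:noise} applies independently to the $B$ blocks. Except with probability $(1-\kappa/\ell)^B\to0$, its conclusion holds in some block. Since $L\varepsilon^2\gtrsim M^{d-1/2}\ell^{d+6}$, in that block
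\[
LD_m(\hat w)\gtrsim M^{1/2}\ell^{d+4},\qquad \vartheta\sqrt m\lesssim M^{1/2}\ell^{d+3},\qquad \vartheta^2m^2/L\lesssim M^{1/2}\ell^{d+2}.
\]
So (\ref{eq:obs}) implies (\ref{eq:reject}).

\paragraph{The case $L\cdot\MMD>\kappa_0$.} Now $n\|g_h\|^2\gtrsim B$. Use the whole sample with $m=1$. Since $|b_i|\le1$, Cauchy--Schwarz gives $\Psi\ge(\sum y_ib_i)^2/n-3$. Given the data, $\sum y_ib_i$ has mean $n\|\hat g\|$ and variance at most $n$. It therefore equals $n\|g_h\|+O_P(\sqrt n)$. Hence $\Psi\gtrsim\ell^{d+3}$ with probability tending to one, which again gives (\ref{eq:reject}).

All the bounds above are uniform in $M$, $\varepsilon$ and $(P,Q)$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All our examples have $p=1+f$ and $q=1-f$ with $|f|\le5\varepsilon\le\frac12$. Thus $R$ is uniform and $h=f$.

We first check that the power of the MMD test tends to $\alpha$ whenever $n\|g_f\|^2\to0$. Let $\Gamma\ne0$ be the covariance operator of $\Phi(X)$ under $R$. The vector $\sqrt n\,\hat g$ has mean $o(1)$ and covariance $\Gamma-g_f\otimes g_f$. Under $\Pi$ it has mean zero, and its covariance is $n/(n-1)$ times the pooled empirical covariance.

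On any finite number of eigenvectors of $\Gamma$, both laws converge to the same Gaussian law, the second in probability. This follows from the central limit theorems for bounded independent variables and for sampling without replacement \cite{Hajek}. On the remaining eigenvectors, the expected squared norm is at most twice the corresponding tail of the trace of $\Gamma$. So both laws of $\sqrt n\|\hat g\|$ converge to the law of the norm of $N(0,\Gamma)$. That law is continuous, and the $p$-value is asymptotically uniform.

\paragraph{Part 1.} Put $\omega=M/10$ and $j=\lfloor\omega/K\rfloor$, where $K\ge8$ is a large constant. Let $\chi$ be the indicator of $[\frac14,\frac34]$ convolved with $j$ centered uniform densities of width $1/(4j)$. This classical cutoff is supported in $[\frac18,\frac78]$ and satisfies $|\chi^{(i)}|\le(8j)^i$ for $i\le j$. Define
\[
f_1(x)=\theta\varepsilon\,\chi(x^{(1)})\sin\big(\omega(x^{(1)}-\tfrac12)\big),\qquad f_2(x)=x^{(2)}-\tfrac12,
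\]
where $x^{(i)}$ denotes a coordinate and $\theta$ makes $\|f_1\|_1=\varepsilon$. Since $\chi$ has integral $\frac12$ and total variation two, $\theta\to\pi$.

Every $w\in\F$ satisfies $|\partial_1^iw|\le\|\partial_1^i\Phi\|\le(K'j)^i$ for $i\le j$, where $K'$ depends only on the bandwidth. Integrating by parts $j$ times gives, for $K$ large,
\[
\|g_{f_1}\|=\sup_{w\in\F}\int f_1w\le4\varepsilon\big((8+K')j/\omega\big)^j\le4\varepsilon e^{-j}.
\]
Let $\delta=e^{-j/2}$ and $f=f_1+\varepsilon\delta f_2$. Under reflection of the first coordinate, $f_1$ is odd and $f_2$ is even. Hence $\|f\|_1\ge\varepsilon$. The other conditions of ${\cal A}(M,\varepsilon)$ hold for large $M$. We have $\|g_f\|\lesssim\delta$, which proves the claims about the MMD.

The population witness $w$ is within $O(\delta)$ of $w_2=g_{f_2}/\|g_{f_2}\|$. This function is even under the reflection, so $f_1$ contributes nothing to the numbers $s_b$ along $w_2$. Along $w$ we therefore have $\sum_b|s_b|\lesssim m\delta$. Finally, $2\KD^m_{C_{LS},w}\le\sum_b|s_b|$.

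\paragraph{Part 2.} By Parseval's identity,
\[
\sum_{\xi\in\mathbb Z^d}\Big\|\int\cos(2\pi\xi\cdot x)\Phi(x)\,dx\Big\|^2\le\int k(x,x)\,dx<\infty .
\]
The shell $M/20\le|\xi|\le M/10$ contains order $M^d$ lattice points, so one of its terms is $o(M^{-d})$. For that $\xi$, the function $f(x)=\frac\pi2\varepsilon\cos(2\pi\xi\cdot x)$ gives a pair in ${\cal A}(M,\varepsilon)$ with $n\|g_f\|^2\to0$.

\paragraph{Part 3.} Fix a Lipschitz function $\psi$ on the cube that has mean zero, vanishes on the boundary, and satisfies $|\psi|\le2$ and $\|\psi\|_1=1$. Divide the cube into $j^d$ equal subcubes, where $j=\lfloor M/{\rm Lip}(\psi)\rfloor$. On each subcube let $f$ be a rescaled copy of $\varepsilon\psi$, multiplied by an independent fair sign. Every outcome gives a pair in ${\cal A}(M,\varepsilon)$.

Fix $w$. The vector $(s_b/\sqrt{a_b})\in\mathbb R^{2m+1}$ is linear in the signs. By Jensen's inequality, this linear map has norm at most $2\varepsilon j^{-d/2}$. Hoeffding's inequality and a $\frac12$-net of the unit sphere of $\mathbb R^{2m+1}$ give
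\[
\sum_bs_b^2/a_b\lesssim\varepsilon^2mM^{-d}
\]
except with probability $e^{-m}$. An $M^{-d}$-net of $\F$ has logarithmic size $O(\log^{d+1}M)=o(m)$. Some choice of signs therefore satisfies the bound on the whole net.

On $\{|s|\le2\varepsilon a\}$, the partial derivatives of $s^2/a$ in $s$ and $a$ are bounded by $4\varepsilon$ and $4\varepsilon^2$. Moving $w$ to its nearest net point changes $(a_b)$ by at most $2mM^{-d}$ and $(s_b)$ by at most $4\varepsilon mM^{-d}$ in $\ell^1$. So the bound extends to every $w\in\F$.

\end{document}
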